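# Limits of Implicit Cache Coordination under the Characteristic Time Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Base stations with overlapping cells can coordinate their LRU caches implicitly. A request puts the requested content at the front of some of the caches in range, with probabilities that depend on which of them already store it. One such rule, qLRU-Δ, is known to be asymptotically optimal for every monotone metric under the characteristic time approximation and the exponentialization approximation. We keep the first approximation and Poisson requests, and we remove the second. Optimality then fails, and no change of the probabilities restores it. On a fixed network of four cells, the hit rate is bounded away from the optimum over all rules that refresh with probability at least a given $p>0$ on hits from users covered by a single cell. We also compute the stationary exponents of tuned qLRU-Δ, for positive marginal gains. With small refresh probabilities, the policy is optimal when each marginal gain varies by a factor smaller than 2, and the constant 2 is best possible. For the hit rate on general networks of $B$ cells, it can earn as little as a fraction $O(1/\sqrt B)$ of the optimum.

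## I. Introduction

In a dense cellular network, a user is often within range of several base stations (BSs), each with its own cache. The value of a copy depends on the copies stored nearby, so the caches must be coordinated. Computing the best placement is NP-hard even when popularities are known [3], and local popularities are hard to estimate.

Implicit coordination promises to avoid both difficulties. Each BS keeps an ordinary LRU list. The user reports which BSs in range store the requested content, and this report determines the probabilities of refreshing or inserting a copy. No statistics are kept.

Neglia, Leonardi, Ricardo and Spyropoulos [1] gave the strongest result for this approach. Their policy, qLRU-Δ, refreshes a copy with probability proportional to its marginal gain. When the insertion probabilities are suitably tuned and vanish, it converges to a global optimum for any monotone metric. The proof assumes the characteristic time approximation (CTA), which replaces each list by timers. It also assumes the exponentialization approximation (EA), which replaces the timers by a Markov chain.

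This paper asks whether implicit coordination is optimal without EA. Under CTA, the answer is negative for qLRU-Δ and for every rule of the same kind that meets a mild regularity condition.

### A. Related work

The placement problem was formulated in [3], where a greedy algorithm is shown to achieve half of the optimal hit rate. Gibbs sampling [5] and annealing [6] reach the optimum asymptotically, and a gradient method achieves a fraction $1-1/e$ in a related model [7]. These algorithms use known or estimated demand, so they are outside the family studied here.

That family begins with LRU-One and LRU-All [4]. Leonardi and Neglia [2] considered general update rules that depend on the user and on the set of BSs storing the content. They introduced the *blind* and *lazy* rules, proposed EA, and found it accurate in simulations. The optimality results of [1] and [2] rely on it.

CTA goes back to [8], [9], and it has been justified for a large isolated LRU cache (see, e.g., [10]). Exact analyses of timer-based networks cover feedforward topologies [11], whereas overlapping caches influence each other in both directions.

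Like [1], we use the order balance equations of Connors and Kumar [12], [13]. Simultaneous moves are known to change the states selected by simulated annealing [14] and by logit dynamics [15], [16]. In those works simultaneity is built into the algorithm. Here it comes from the timers, although all requests arrive at distinct times. Constraining an arbitrary rule through small test instances is a standard method in cost sharing (see, e.g., [17]).

### B. Paper contribution

Unless stated otherwise, our results assume Poisson requests and CTA. Equivalently, they are exact for TTL caches with constraints on the mean occupancy. None uses EA.

The main result is an impossibility theorem (Sect. IV). Call a rule *$p$-regular* if a BS refreshes with probability at least $p>0$ on a hit from a user that no other BS covers. We construct one instance with four BSs on which the supremum of the hit rate over all $p$-regular rules is strictly below the optimum. The rules may differ across BSs, correlate their decisions, and be chosen with full knowledge of the instance. The resulting misplacement also occurs for true LRU lists in the large-cache limit.

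Sect. V studies qLRU-Δ with the tuning of [1].

- For positive marginal gains, we compute the exponents of the stationary distribution. The resistance graph of [1] must be completed by edges that remove several copies at once.
- For small refresh probabilities, optimality survives if every marginal gain varies by a factor smaller than 2. It can fail for every factor larger than 2.
- For the hit rate on general coverage patterns, the policy has no constant approximation ratio.

These are worst-case results. They contradict neither the theorem of [1], which assumes EA, nor the simulations in [1], [2].

## II. Network model

There are $B$ BSs, each with room for $C$ contents, and finitely many users and contents. User $u$ reaches a nonempty set $I_u\subseteq[B]$. It requests content $f$ according to a Poisson process of rate $\lambda_{f,u}$, and these processes are independent. A user with $I_u=\{b\}$ is a *private user* of $b$.

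The *configuration* of a content is the set $x\subseteq[B]$ of BSs that store it. We write $x+b$ for $x\cup\{b\}$, $x-b$ for $x\setminus\{b\}$, and $x_b$ for $\mathbf 1(b\in x)$.

A request from $u$ yields a gain $g(x,u)\in[0,1]$. The gain depends only on $x\cap I_u$, is nondecreasing in $x$, and vanishes at $x=\emptyset$. For the hit rate, $g(x,u)=\mathbf 1(x\cap I_u\ne\emptyset)$. Let

$$G_f(x)=\sum_u\lambda_{f,u}\,g(x,u),\qquad \Delta_bG_f(x)=G_f(x+b)-G_f(x-b),$$

and define $\Delta_bg$ in the same way. We denote by $\mathrm{OPT}$ the maximum of $\sum_fG_f(x_f)$ over placements with at most $C$ contents per BS.

Given positive *prices* $\gamma_b$, let $\gamma(x)=\sum_{b\in x}\gamma_b$ and $\phi_f(x)=G_f(x)-\gamma(x)$. Then

$$\mathrm{OPT}\le C\gamma([B])+\sum_f\max_x\phi_f(x).\tag{1}$$

The right side also bounds the gain of any random placement that respects the capacities on average.

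## III. Update rules

An *update rule* assigns to each user $u$ and each $J\subseteq I_u$ a probability distribution on the subsets of $I_u$. When $u$ requests a content whose configuration satisfies $x\cap I_u=J$, a set $Z$ is drawn from this distribution. Every BS in $Z$ puts the content at the front of its list. This is a *refresh* for $b\in J$. For $b\notin J$ it is an *insertion*, which evicts the last content of the list.

We write $p_b(u,J)$ and $q_b(u,J)$ for the refresh and insertion probabilities of $b$. The rule is *$p$-regular* if $p_b(u,\{b\})\ge p$ whenever $u$ is a private user of $b$. The rules *one*, *all*, *blind* and *lazy* [2], [4], combined with LRU or qLRU, are $1$-regular.

In qLRU-Δ, the BSs decide independently, with

$$p_b(u,J)=\beta\,\Delta_bg(J,u),\qquad q_b(u,J)=q^{(b)}\Delta_bg(J,u),$$

where $\beta,q^{(b)}\in(0,1]$. For the hit rate, this rule is $\beta$-regular.

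## IV. Suboptimality of update rules

**Theorem IV.1 [loose statement].** *Under CTA, there is an instance with four BSs on which $p$-regular update rules cannot approach the optimal hit rate, for any $p>0$.*

We first give the intuition. Suppose that two BSs serve essentially the same users and that both store a content. Each copy is redundant, so a good rule rarely refreshes either. Under EA, one copy leaves, and the other immediately becomes as safe as any useful copy.

In an LRU cache, however, the second copy has also been sinking towards the tail, and the two can leave together. Their users may then be taken over by two other BSs, each of which serves only half of them. This configuration wastes a slot, and it can be harder to leave than the optimal one. The proof shows that a rule which handles simpler contents correctly must fall into this trap.

### A. Characteristic time approximation

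Under CTA, a copy at $b$ expires when its *age*, the time since it was last put at the front, reaches a constant $T_b$. Each content returns to $\emptyset$ whenever it receives no request for a time $\max_bT_b$. It therefore has a unique stationary regime. Let $X_f$ be its stationary configuration, with law $\pi_f$. The timers must satisfy

$$\sum_f\mathbb P(b\in X_f)=C\qquad\text{for all }b.\tag{2}$$

Our results hold for every solution of (2). For any prices, the stationary gain is

$$\mathcal G=\sum_f\mathbb E\,G_f(X_f)=C\gamma([B])+\sum_f\mathbb E\,\phi_f(X_f).\tag{3}$$

We will use the following construction several times. Suppose that each BS $b$ has exactly one private user, with gain $x_b$. Write $p_b$ and $q_b$ for the refresh and insertion probabilities of this user. A content requested only by this user, at rate $a$, alternates between absences of mean $1/(aq_b)$ and stays of mean $(e^{ap_bT_b}-1)/(ap_b)$. The odds that it is stored are thus

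$$\frac{q_b}{p_b}\left(e^{ap_bT_b}-1\right).\tag{4}$$

Given $n$ *test contents* and prices $\gamma$, we *pad* the instance as follows. Take $C\ge2n$. For each $b$, add $2C$ *fillers* that are requested only by the private user of $b$, at rate $\gamma_b$. By (2), a filler is stored with probability between $1/4$ and $1/2$, so

$$\frac13\le\frac{q_b}{p_b}\left(e^{\gamma_bp_bT_b}-1\right)\le1 .\tag{5}$$

A filler has $\phi_f=0=\max\phi_f$ in both configurations it can visit. We can place every test content at a maximizer of $\phi_f$ and use fillers for the remaining slots, so (1) is an equality. Hence

$$\mathrm{OPT}-\mathcal G=\sum_{f\text{ test}}\left(\max\phi_f-\mathbb E\,\phi_f(X_f)\right).\tag{6}$$

### B. Transitions as the insertion probabilities vanish

Fix one content and discard the BSs that can never store it. Let $\kappa(x,Z)$ be the rate of requests that select exactly $Z$ in configuration $x$. Put

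$$\kappa_S(x)=\sum_{Z:\,Z\cap S\ne\emptyset}\kappa(x,Z),\qquad \kappa_b(x)=\kappa_{\{b\}}(x).$$

We consider a sequence of rules and timers, with fixed request rates and a scale $L\to\infty$. We make three assumptions.

- **(A1)** $T_b\to\infty$ and $T_b=O(L)$.
- **(A2)** There is $\mu>0$ such that $\kappa(x,\{b\})\ge\mu$ whenever $b\in x$.
- **(A3)** There are constants $0\le\alpha_b\le\bar\alpha_b$ such that, whenever $b\notin x$, we have $\kappa_b(x)\to0$ and
$$e^{-(\bar\alpha_b+o(1))L}\le\kappa(x,\{b\})\le\kappa_b(x)\le e^{-(\alpha_b+o(1))L}.$$

We pass to a subsequence along which all the limits below exist. For $\emptyset\ne S\subseteq x$, let

$$D(x,S)=\lim\frac1L\min\Big\{\sum_{b\in S}T_b\kappa_b(x),\ \kappa_S(x)\max_bT_b\Big\}.$$

In particular, $D_b(x):=D(x,\{b\})=\lim T_b\kappa_b(x)/L$. Let $d_b$ be the part of $D_b(x)$ that is due to private users of $b$. It does not depend on $x$.

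There are two kinds of *moves*, with the following *resistances*:

$$r(x,x+b)=\bar\alpha_b\quad(b\notin x),\qquad r(x,x\setminus S)=D(x,S).$$

We also put

$$e(x)=\min\Big\{\min_{b\notin x}\alpha_b,\ \min_{b\in x}D_b(x)\Big\}.$$

A state is *fresh* if all its copies have age at most $1$. Let $P(x,y)$ be the supremum, over fresh states with configuration $x$, of the probability of visiting $y$ within time $2L^2$. Set $\ell(x,y)=\lim-L^{-1}\ln P(x,y)$ and $h=\lceil\max_bT_b\rceil+4$.

**Lemma IV.2.** *Assume (A1)–(A3).*

*(a) Let $x\to y$ be a move. From any fresh state with configuration $x$, the process is fresh with configuration $y$ at time $h$ with probability at least $e^{-(r(x,y)+o(1))L}$.*

*(b) If $x\ne y$, then $\ell(x,y)\ge e(x)$. If $b\in y\setminus x$, then $\ell(x,y)\ge\alpha_b$. If $b\in x\setminus y$, then*

$$\ell(x,y)\ge\min_{z\ni b}D_b(z)\ge d_b,\tag{7}$$

$$\ell(x,y)\ge\min\{D_b(x),\ d_b+e(x)\}.\tag{8}$$

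The proof is in Appendix A.

### C. Stochastically stable states

Let $w(x)$ be the stationary probability of being fresh with configuration $x$, and let $U(x)=\lim-L^{-1}\ln w(x)$. We call $x$ *stable* if $U(x)=0$. Although the configuration is not a Markov chain, it satisfies a balance relation across every cut.

**Lemma IV.3.** *Assume (A1)–(A3). Then $\min U=0$, and $\pi(x)\to0$ if $x$ is not stable. Every move satisfies $U(y)\le U(x)+r(x,y)$. For every nonempty proper set $A$ of configurations,*

$$\min_{y\notin A,\ x\in A}\big[U(y)+\ell(y,x)\big]\le\min_{\substack{\text{moves }x\to y\\x\in A,\ y\notin A}}\big[U(x)+r(x,y)\big].\tag{9}$$

The proof is in Appendix B. We apply (9) and Lemma IV.2(b) to three sets: the configurations containing $b$, those not containing $b$, and those different from $y$. This gives the following rules.

- **(R1)** If $b\in x$, then $U(x)+D_b(x)\ge\alpha_b$.
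- **(R2)** If $b\notin x$, there are $z\ni b$ and $y\not\ni b$ with $U(z)+\ell(z,y)\le U(x)+\bar\alpha_b$.
- **(R3)** If $x\to y$ is a move, then $U(y)+e(y)\le U(x)+r(x,y)$.

### D. Impossibility proof

The network has four BSs and nine users. Four users are private. The other five reach

$$\{1,2\},\quad\{1,3\},\quad\{1,4\},\quad\{1,2,3\},\quad\{1,2,4\}.$$

Unit discs centred at $(\pm0.5,0)$ and $(0,\pm1.2)$ realize this pattern. The metric is the hit rate.

Let $\epsilon=1/200$. We take one test content for each vector of nine rates with entries in

$$\{0,\ \epsilon^2,\ \epsilon,\ 2\epsilon,\ 2/5,\ 1-\epsilon,\ 1,\ 2\}.$$

We pad with all prices equal to $1$ and $C=2n$.

**Theorem IV.1.** *Consider this instance under CTA. There is an absolute constant $c>0$ such that, for every $p>0$:*

*(a) along every sequence of $p$-regular rules whose private insertion probabilities $q_b$ tend to $0$, we have $\limsup\mathcal G\le(1-c)\,\mathrm{OPT}$;*

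*(b) the supremum of $\mathcal G$ over all $p$-regular rules is smaller than $\mathrm{OPT}$.*

*Proof.* We first deduce (b) from (a). Suppose that $\mathcal G\to\mathrm{OPT}$. By (6), the content requested only by the private user of $b$, at rate $2$, is stored with probability tending to $1$. By (4) and (5), its odds are at most $e^{p_bT_b}+1$. So $p_bT_b\to\infty$, and (5) gives $q_b\to0$. This contradicts (a).

To prove (a), let $\eta$ be the smallest positive value of $\max\phi_f-\phi_f(x)$ over test contents and configurations. We show that no subsequence satisfies $\mathrm{OPT}-\mathcal G\le\eta/10$, which gives $c=\eta/(10\,\mathrm{OPT})$.

Suppose that such a subsequence exists. By (6), each test content is then in an *optimal* configuration, that is, a maximizer of $\phi_f$, with probability at least $9/10$. By (5), $T_b\to\infty$ and $\ln(1/q_b)=p_bT_b+O(1)$. Put $L=\max_bp_bT_b$. Regularity gives $T_b\le L/p$. Along a further subsequence, define

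$$\theta_b=\lim p_bT_b/L,\qquad H_b(u,J)=\lim p_b(u,J)T_b/L.$$

Thus $\max_b\theta_b=1$. In each test below, $a_b$ is the rate of the private user of $b$, and unspecified rates are zero.

*Step 1: insertions are rare in every configuration.* Let $u$ be a nonprivate user, $J\subset I_u$ and $b\in I_u\setminus J$. Take the content with $\lambda_u=\epsilon^2$, $a_b=1-\epsilon$, and private rate $2$ at each BS of $J$. Its only optimal configuration is $J$. So it is inserted at $b$ at a rate of at least $0.9\,\epsilon^2q_b(u,J)$.

Private refreshes alone give each such copy a mean stay of at least $e^{(1-\epsilon)p_bT_b}-1$. By Little's law, the product of the insertion rate and the mean stay is at most $1$. Hence

$$q_b(u,J)=O\big(e^{-(1-\epsilon)p_bT_b}\big).$$

In the remaining tests, every BS that can store the content has $a_b>0$. So (A1)–(A3) hold, with $\alpha_b=(1-\epsilon)\theta_b$, $\bar\alpha_b=\theta_b$, $d_b=a_b\theta_b$, and

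$$D_b(x)=a_b\theta_b+\sum_{u\text{ nonprivate},\ b\in I_u}\lambda_uH_b(u,x\cap I_u).$$

By Lemma IV.3, each test content has a stable optimal configuration.

*Step 2: the $\theta_b$ are nearly equal.* Let $I_u=\{b,b'\}$, in either order. The content with $\lambda_u=1$, $a_b=1-\epsilon$ and $a_{b'}=2$ has the unique optimum $\{b'\}$. By (R2) and (7), some $J\ni b$ has $D_b(J)\le\theta_b$. This means that $H_b(u,J)\le\epsilon\theta_b$.

The content with $\lambda_u=1$, $a_b=2\epsilon$ and $a_{b'}=\epsilon$ has the unique optimum $\{b\}$. Since $J$ is $\{b\}$ or $\{b,b'\}$, this content has $U(J)\le\theta_{b'}$. Then (R1) gives $\theta_{b'}+3\epsilon\theta_b\ge(1-\epsilon)\theta_b$.

Any two BSs are joined by a chain of at most two such users. Therefore

$$1-8\epsilon\le\theta_b\le1,\qquad\alpha_b\ge1-9\epsilon\qquad\text{for all }b.\tag{10}$$

*Step 3: redundant copies are hardly refreshed.* Let $|I_u|=3$. We claim that

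$$H_b(u,J)\le\epsilon\qquad\text{whenever }b\in J\subseteq I_u\text{ and }|J|\ge2.\tag{11}$$

Take $\lambda_u=1$, $a_b=1-\epsilon$, private rate $2$ on $J-b$, and private rate $\epsilon$ on $I_u\setminus J$. The unique optimum is $J-b$. By (R2), there are $z\ni b$ and $y\not\ni b$ with

$$U(z)+\ell(z,y)\le\theta_b.\tag{12}$$

By (7), $U(z)\le\epsilon$. If $z$ missed some $b'\in J-b$, then (R2) and (7), applied to $b'$, would give $2\theta_{b'}\le U(z)+\theta_{b'}$. This contradicts (10), so $z\supseteq J$.

Suppose that $z=J$. Since $e(J)\ge1-9\epsilon$, we have $d_b+e(J)>\theta_b$. So (8) and (12) force $D_b(J)\le\theta_b$, which implies (11). In particular, (11) holds for $J=I_u$ and every $b\in I_u$.

It remains to exclude $z=I_u$ when $J=I_u-b''$. By the case just proved, $D_{b''}(I_u)\le2\epsilon$. Then (R1) gives $U(I_u)\ge1-11\epsilon>\epsilon$, as required.

*Step 4: useful copies are refreshed.* Let $j\in\{3,4\}$ and $I_u=\{1,2,j\}$. The content with $\lambda_u=1$, $a_j=2\epsilon$ and $a_1=a_2=\epsilon$ has the unique optimum $\{j\}$. By (R1),

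$$H_j(u,\{j\})\ge1-11\epsilon.\tag{13}$$

*Step 5: the trap.* Give rate $1$ to both users that reach three BSs. Let $a_1=a_2=\epsilon$ and $a_3=a_4=2/5$. The optimal configurations are $\{1\}$ and $\{2\}$, with $\phi=1+\epsilon$. The configuration $y=\{3,4\}$ has only $\phi=4/5$.

One of the optima is stable, so $U(\{1,2\})\le1$. By (11), the move $\{1,2\}\to\emptyset$ has resistance at most $6\epsilon$. By (R3) and (10), $U(\emptyset)\le15\epsilon$.

By (13), $D_j(\{j\})$ and $D_j(y)$ are at least $1.4-15\epsilon$ for $j=3,4$. Hence $e(\{3\})$ and $e(y)$ are at least $1-9\epsilon$. Another use of (R3) gives $U(\{3\})\le24\epsilon$.

Let $A$ be the set of configurations that do not contain $y$. The move $\{3\}\to y$ shows that the right side of (9) is at most $1+24\epsilon=1.12$.

For the left side, let $z\supseteq y$ and $x\in A$. Then $x$ misses BS $3$ or BS $4$.

- If $z=y$, then (8) gives $\ell(y,x)\ge1.4-15\epsilon$.
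- Otherwise $z$ contains some $b\in\{1,2\}$, and $D_b(z)\le3\epsilon$ by (11). Then (R1) gives $U(z)\ge1-12\epsilon$, and (7) gives $\ell(z,x)\ge0.4-4\epsilon$.

So the left side of (9) is at least $1.4-16\epsilon=1.32$. This is a contradiction. ∎

### E. True LRU lists

On padded instances, CTA is exact for large caches.

**Proposition IV.4.** *Fix the test contents, the prices, and a rule with all $p_b,q_b>0$. Run the padded instance with true LRU lists of length $C$. As $C\to\infty$, the stationary law of each test content converges to its law under the timers*

$$T_b=\frac{\ln(1+p_b/q_b)}{\gamma_bp_b}.$$

The proof is in Appendix C.

These timers satisfy (5), which is the only property of the timers used in Steps 1–5. Moreover, (6) holds for lists, because they are full in the stationary regime. So for true lists the additive loss is at least $\eta/10$ when first $C\to\infty$ and then $q_b\to0$ along $p$-regular rules. Since $\mathrm{OPT}$ grows with $C$, we claim the relative gap only under CTA.

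## V. Case studies for qLRU-Δ

Following [1], we choose the insertion probabilities so that all characteristic times are asymptotically equal. A sequence of qLRU-Δ systems with fixed $\beta$ and $q\to0$ is *tuned* if (2) holds and

$$q^{(b)}=q^{\gamma_b+o(1)},\qquad\beta T_b\sim L:=\ln(1/q)$$

for some constants $\gamma_b>0$. On a padded instance, (5) forces these constants to equal the padding prices.

A content is *nondegenerate* if each BS $b$ is of one of two kinds:

- $\Delta_bG\equiv0$. Such a BS never stores the content and is discarded.
- $\Delta_bG(x)>0$ for all $x$. If $\beta=1$, we also require that a private user of $b$ contribute to this marginal gain.

Tuned sequences exist if all contents are nondegenerate and each BS has positive marginal gain for more than $C$ of them (Appendix D). All the examples below meet this condition.

### A. The resistance graph

For a nondegenerate content, (A1)–(A3) hold with $\alpha_b=\bar\alpha_b=\gamma_b$ and $D_b(x)=\Delta_bG(x)$. The moves form a directed graph with resistances

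$$r(x,x+b)=\gamma_b,\qquad r(x,x\setminus S)=\frac1\beta\sum_u\lambda_u\Big(1-\prod_{b\in S}\big(1-\beta\Delta_bg(x,u)\big)\Big).\tag{14}$$

Let $r(x)$ be the least resistance of a spanning in-tree rooted at $x$.

**Theorem V.1.** *Under CTA, along a tuned sequence, every nondegenerate content satisfies*

$$\pi(x)=q^{U(x)+o(1)},\qquad U(x)=r(x)-\min_yr(y).$$

*The function $U$ is the only one with minimum $0$ such that, for every nonempty proper $A$,*

$$\min_{x\to y\text{ leaving }A}\big[U(x)+r(x,y)\big]=\min_{y\to x\text{ entering }A}\big[U(y)+r(y,x)\big].\tag{15}$$

The proof is in Appendix E.

Under EA, only the removals with $|S|=1$ are present. Then $\max\phi-\phi$ solves (15), which is the argument of [1]. The missing edges can be much cheaper. Removing the copies in $S$ one at a time costs $G(x)-G(x\setminus S)$ in total, while removing them together costs at most $\sum_{b\in S}\Delta_bG(x)$.

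### B. Metrics with a small spread

The *spread* of an instance is the least $\sigma\ge1$ such that

$$\Delta_bG_f(x)\le\sigma\,\Delta_bG_f(y)\qquad\text{for all }f,b,x,y.$$

Let $d=\max_u|I_u|$.

**Theorem V.2.** *Assume CTA.*

*(a) If the spread is smaller than $1+(1-\beta)^d$, then along every tuned sequence $\mathcal G$ converges to the optimum over placements that respect the capacities on average. In particular, $\lim\mathcal G\ge\mathrm{OPT}$. For any spread below $2$, this applies to all sufficiently small $\beta$.*

*(b) For every $\sigma>2$, there is an instance with three BSs and spread at most $\sigma$ on which $\limsup\mathcal G<\mathrm{OPT}$, for every $\beta$ and every tuned sequence.*

Part (a) is proved in Appendix F.

*Proof of (b).* Choose $\delta\in(0,1)$ with $2/(1-\delta)\le\sigma$. Take one test content with

$$G(x)=(1-\delta)(x_1+x_2)+(3+\delta/2)\,x_3+(1+\delta)\,x_3\max(x_1,x_2).$$

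The linear terms come from private users, and the last term from one user that reaches all three BSs. Pad with prices $(1,1,4)$. The spread is $2/(1-\delta)$, and the maximizers of $\phi$ are $\{1,3\}$ and $\{2,3\}$.

Suppose that one of them is stable. Since $e(\{1,2,3\})=1-\delta$, (R3) gives $U(\{1,2,3\})\le\delta$. The move from $\{1,2,3\}$ to $\{3\}$ has resistance $2(1-\delta)$, and $e(\{3\})=1$. So (R3) gives $U(\{3\})\le1-\delta$. Then

$$U(\{3\})+D_3(\{3\})\le4-\delta/2<\gamma_3,$$

which contradicts (R1). Both maximizers therefore have vanishing probability, and (6) concludes the proof. ∎

### C. Hit rate maximization

The greedy algorithm always achieves half of the optimal hit rate [3]. Tuned qLRU-Δ has no such guarantee. The next construction uses an abstract coverage pattern rather than discs in the plane.

**Theorem V.3.** *Assume CTA. For all $k\ge4$ and $n\ge1$, there is a hit rate instance with $B=2k^2+2k$ and $C=2n$ such that, for every $\beta$ and every tuned sequence,*

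$$\lim\mathcal G\le\frac{40}{k}\,\mathrm{OPT}\le\frac{70}{\sqrt B}\,\mathrm{OPT}.$$

*Proof.* There are $k^2$ *small* BSs $c_{ij}$, with $i,j\in[k]$, which are shared by $k$ groups. Each group has its own two *twins* $t_1,t_2$, its own $k$ *large* BSs $b_1,\dots,b_k$, and $n$ contents. Each content of a group is requested as follows.

| BSs reached by the user | Rate |
|---|---|
| $\{t_1,t_2,c_{1j},\dots,c_{kj}\}$, for each $j$ | $1$ |
| $\{b_i,c_{ij}\}$, for each $i,j$ | $1/4$ |
| $\{t_1\}$ and $\{t_2\}$ | $1/2$ each |
| $\{b_i\}$ and $\{c_{ij}\}$, for each $i,j$ | $1/8$ each |

Each BS also has $2C$ fillers, with rate $3$ at large BSs and rate $1$ elsewhere. Inequality (5) applies to twins and large BSs, so their exponents $\gamma_b$ are $1$ and $3$. At small BSs, the upper bound in (5) still applies and gives $\gamma_b\ge1$.

Fix a content of one group and a stable configuration $x$.

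*The configuration $x$ contains a twin.* Suppose not, and let $A$ be the set of configurations without twins. The left side of (15) is at most $1$. A move entering $A$ removes all twins from some $z$. There are three cases.

- If $z$ has both twins, then $U(z)\ge1/2$ by (R1), and the resistance is at least $1$.
- If $z$ has one twin and a small BS, then $U(z)\ge5/8$ by (R1), and the resistance is at least $1/2$.
- If $z$ has one twin and no small BS, the resistance is at least $k$.

So the right side of (15) exceeds $1$, a contradiction.

By (R1), $x$ then has exactly one twin and no small BS. In the limit, the small BSs store only fillers, so their exponents equal $1$.

*The configuration $x$ contains no large BS.* Say $x=Y+t_1$, where $Y$ consists of large BSs, and suppose that $b_i\in Y$. Inserting $t_2$ has resistance $1$, and so does the subsequent removal of both twins. By (R3), $U(Y)+e(Y)\le2$.

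Let $z_j=Y\cup\{c_{i1},\dots,c_{ij}\}$. In $z_j$, the copy at $b_i$ has marginal gain $(k-j)/4+1/8$, and every other copy has marginal gain at least $1$. For $j<k-3$ we thus have $e(z_j)=1=r(z_j,z_{j+1})$, and (R3) gives

$$U(z_{j+1})+e(z_{j+1})\le U(z_j)+e(z_j).$$

At $z=z_{k-3}$ we have $e(z)=D_{b_i}(z)=7/8$. Hence $U(z)+D_{b_i}(z)\le2<3$, which contradicts (R1).

So every stable configuration is a single twin, with $\phi=k-1/2$. By (3),

$$\lim\mathcal G=2n(4k^2+2k)+kn(k-1/2)\le10nk^2.$$

Storing each content at all the large BSs of its group shows that $\mathrm{OPT}\ge nk^3/4$. ∎

### D. Joint transmissions

With joint transmissions, three BSs are enough for an arbitrarily large loss.

**Proposition V.4.** *Assume CTA. For every $\Lambda>0$, there is an instance with three BSs and $\mathrm{OPT}\ge\Lambda$ on which every tuned sequence has $\limsup\mathcal G\le6$.*

*Proof.* One user, with rate $\Lambda$, can decode the test content only if at least two BSs transmit it. The private users have rate $1/5$. Pad with unit prices and $C=2$. Clearly $\mathrm{OPT}\ge\Lambda$.

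Let $A=\{x:|x|\ge2\}$. If $A$ contains a stable configuration, then $U(\{1,2,3\})\le1$. Removing all three copies has resistance $3/5$, so the left side of (15) is at most $8/5$. A move entering $A$ is an insertion from a singleton, where $U\ge4/5$ by (R1). So the right side is at least $9/5$, a contradiction.

Hence $\phi\le0$ on all stable configurations, and (3) gives the bound. ∎

## VI. Discussion and conclusions

Under CTA, the set of BSs that store a content is not enough information for a regular LRU update rule to approach the optimal hit rate. A rule must neglect redundant copies in order to remove them, and copies that are neglected together can expire together. EA hides this event. For tuned qLRU-Δ with small $\beta$, the event is harmless when the spread is below 2, and it can change the placement as soon as the spread exceeds 2.

Theorem IV.1 indicates what an optimal policy has to change. It could keep more state, compare the ages of neighbouring copies, or refresh contents other than the requested one. Theorem V.2 makes the last option attractive, because a constant background refresh rate acts like a constant added to every marginal gain and so reduces the spread.

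Several questions remain open. The constant in Theorem IV.1 is very small, and we do not know the best ratio that an update rule can guarantee. We do not know whether regularity can be dropped, which would allow the caches to run on widely separated time scales. Finally, for true LRU lists we have proved an additive loss only. A relative gap would require control of the characteristic times when a constant fraction of the catalogue is shared between cells.

## References

[1] G. Neglia, E. Leonardi, G. I. Ricardo, and T. Spyropoulos, "A Swiss army knife for online caching in small cell networks," *IEEE/ACM Trans. Netw.*, vol. 29, no. 6, 2021; arXiv:1912.10149.

[2] E. Leonardi and G. Neglia, "Implicit coordination of caches in small cell networks under unknown popularity profiles," *IEEE J. Sel. Areas Commun.*, vol. 36, no. 6, 2018.

[3] K. Shanmugam, N. Golrezaei, A. Dimakis, A. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, 2013.

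[4] A. Giovanidis and A. Avranas, "Spatial multi-LRU caching for wireless networks with coverage overlaps," in *ACM SIGMETRICS*, 2016.

[5] A. Chattopadhyay, B. Błaszczyszyn, and H. P. Keeler, "Gibbsian on-line distributed content caching strategy for cellular networks," *IEEE Trans. Wireless Commun.*, vol. 17, no. 2, 2018.

[6] K. Avrachenkov, J. Goseling, and B. Serbetci, "A low-complexity approach to distributed cooperative caching with geographic constraints," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 1, no. 1, 2017.

[7] S. Ioannidis and E. Yeh, "Adaptive caching networks with optimality guarantees," in *ACM SIGMETRICS*, 2016.

[8] R. Fagin, "Asymptotic miss ratios over independent references," *J. Comput. Syst. Sci.*, vol. 14, no. 2, 1977.

[9] H. Che, Y. Tung, and Z. Wang, "Hierarchical Web caching systems: Modeling, design and experimental results," *IEEE J. Sel. Areas Commun.*, vol. 20, no. 7, 2002.

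[10] B. Jiang, P. Nain, and D. Towsley, "On the convergence of the TTL approximation for an LRU cache under independent stationary request processes," arXiv:1707.06204.

[11] D. S. Berger, P. Gland, S. Singla, and F. Ciucu, "Exact analysis of TTL cache networks," *Perform. Eval.*, vol. 79, 2014.

[12] D. P. Connors and P. R. Kumar, "Simulated annealing type Markov chains and their order balance equations," *SIAM J. Control Optim.*, vol. 27, no. 6, 1989.

[13] M. Desai, S. Kumar, and P. R. Kumar, "Quasi-statically cooled Markov chains," *Probab. Eng. Inf. Sci.*, vol. 8, no. 1, 1994.

[14] A. Trouvé, "Partially parallel simulated annealing: Low and high temperature approach of the invariant measure," in *Applied Stochastic Analysis*, Springer, 1992.

[15] C. Alós-Ferrer and N. Netzer, "The logit-response dynamics," *Games Econ. Behav.*, vol. 68, no. 2, 2010.

[16] J. R. Marden and J. S. Shamma, "Revisiting log-linear learning: Asynchrony, completeness and payoff-based implementation," *Games Econ. Behav.*, vol. 75, no. 2, 2012.

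[17] R. Gopalakrishnan, J. R. Marden, and A. Wierman, "Potential games are necessary to ensure pure Nash equilibria in cost sharing games," *Math. Oper. Res.*, vol. 39, no. 4, 2014.

[18] T. G. Kurtz, "Solutions of ordinary differential equations as limits of pure jump Markov processes," *J. Appl. Probab.*, vol. 7, no. 1, 1970.

[19] V. Anantharam and P. Tsoucas, "A proof of the Markov chain tree theorem," *Stat. Probab. Lett.*, vol. 8, no. 2, 1989.

## Appendix A: Proof of Lemma IV.2

We construct the process from independent Poisson *streams*, one of rate $\kappa(x,Z)$ for each configuration $x$ and nonempty $Z$. A point of the stream $(x,Z)$ acts only if the current configuration is $x$, and it then selects $Z$. The total rate of all streams is bounded.

*(a)* Consider first a move $x\to x\setminus S$, and put $t=h-2$. We impose four conditions.

1. For each $b\in S$, the stream $(x,\{b\})$ has a point in $[t-T_b,\,t-T_b+1]$. No stream $(x,Z)$ with $b\in Z$ has a point in $(t-T_b+1,\,t]$.
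2. For each $b\in x$, the stream $(x,\{b\})$ has no empty interval of length $T_b/2$ inside $[0,t-T_b]$ if $b\in S$, or inside $[0,t]$ if $b\notin S$.
3. No stream $(x,Z)$ with $Z\not\subseteq x$ has a point in $[0,t]$.
4. No stream has a point in $(t,t+1]$. In $(t+1,h]$, each stream $(x\setminus S,\{b\})$ with $b\in x\setminus S$ has exactly one point, and the other streams have none.

For large $L$, the configuration then stays equal to $x$ until time $t$. Exactly the copies in $S$ expire during $[t,t+1]$, and the state is fresh at time $h$.

The empty intervals in condition 1 have total Poisson mass at most $\sum_{b\in S}T_b\kappa_b(x)$. This mass is also at most $\kappa_S(x)\max_bT_b$. So these intervals are all empty with probability at least $e^{-(D(x,S)+o(1))L}$.

To bound condition 2, cut time into blocks of length $T_b/4$ and ask for a point in each. For each $b$ this has probability at least $(1-e^{-\mu T_b/4})^{4h/T_b}=e^{-o(L)}$. Condition 3 has probability $e^{-o(L)}$ by (A3). The remaining requirements have probability bounded below.

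Whenever we require a point of a stream, we do so in an interval disjoint from those where that stream must be empty. So the lower bounds multiply.

For a move $x\to x+b$, require one point of $(x,\{b\})$ in $[0,1]$ and no other point there. Then hold the configuration $x+b$ from time $1$ onwards as above, with $S=\emptyset$.

*(b)* An insertion at $b$ within time $2L^2$ has probability at most $2L^2\max_{z\not\ni b}\kappa_b(z)$. This gives the bound $\alpha_b$.

If the copy at $b$ expires, it has been present and unrefreshed on $[j,j+T_b-2]$ for some integer $0\le j\le2L^2$. For each $j$, this has probability at most $\exp(-(T_b-2)\min_{z\ni b}\kappa_b(z))$. This gives (7).

The first change of configuration is an insertion or an expiry. An insertion requires a point of a stream $(x,Z)$ with $Z\not\subseteq x$. The expiry of $b'$ requires a common empty interval $[j,j+T_{b'}-2]$ of the streams $(x,Z)$ with $b'\in Z$. This gives $\ell(x,y)\ge e(x)$.

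For (8), represent the private refreshes of $b$ by one separate stream, which acts whenever $b$ stores the content. If the first change is the expiry of $b$, the exponent is at least $D_b(x)$. Otherwise the first change requires an event of exponent at least $e(x)$ that does not involve the separate stream. That stream must also have an empty interval of length $T_b-2$, which is an independent event of exponent at least $d_b$. ∎

## Appendix B: Proof of Lemma IV.3

Split a unit of time into $B$ equal parts, one for each BS. Given the past, BS $b$ is refreshed or is without a copy at some instant of its part with probability at least $1-e^{-\mu/B}$. So from any state, the process is fresh one unit later with probability at least $c_1=(1-e^{-\mu/B})^B$. In particular, $\sum_xw(x)\ge c_1$, and $\min U=0$.

The stationary probability that some copy $b$ has age above $T_b-2$ is at most $\sum_be^{-\mu(T_b-2)}=o(1)$. From any other state with configuration $x$, the process is fresh in $x$ one unit later with probability bounded below. Thus $\pi(x)=O(w(x))+o(1)$, and $\pi(x)\to0$ if $U(x)>0$.

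The inequality $U(y)\le U(x)+r(x,y)$ follows from stationarity and Lemma IV.2(a). It also shows that $U$ is finite.

Let $\tau_j$ be the first integer time $\ge j$ at which the state is fresh, and let $Y_j$ be the configuration at that time. The sequence $(Y_j)$ is stationary, so

$$\mathbb P(Y_0\in A,\ Y_h\notin A)=\mathbb P(Y_0\notin A,\ Y_h\in A).$$

For each move $x\to y$ leaving $A$, the left side is at least $w(x)e^{-(r(x,y)+o(1))L}$.

The event on the right requires $\tau_0<h$. Also, $\mathbb P(\tau_h>2L^2)=e^{-\Omega(L^2)}$. Summing over the values of $\tau_0$, the right side is at most

$$h\sum_{y\notin A,\ x\in A}w(y)P(y,x)+e^{-\Omega(L^2)}.$$

Comparing exponents gives (9). ∎

## Appendix C: Proof of Proposition IV.4

Fix a BS $b$ and a stopping time $s$. Let $M(t)$ count the contents that are in its list at time $s$ and are neither refreshed nor evicted during $(s,s+t]$. They occupy the last $M(t)$ positions.

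The number of absent fillers of $b$ is always between $C$ and $C+n$. So while $M>0$, it decreases by one at rate

$$\gamma_bp_bM+\gamma_bq_bC+O(1).$$

The martingale part of $M/C$ has variance $O(1/C)$ on bounded intervals. By Doob's and Gronwall's inequalities, as in [18], $M/C$ converges in probability to the solution of

$$m'=-\gamma_b(p_bm+q_b),\qquad m(0)=1,$$

until it reaches zero. The solution vanishes at time $T_b$. Since the rate of decrease of $M$ is at least $\gamma_bq_bC$, the time at which $M$ vanishes also converges to $T_b$. The convergence is uniform in the state at time $s$.

A test copy that is at the front at time $s$, and is not selected again, is evicted exactly when $M$ vanishes.

Now drive the test contents in the stationary list system and in the stationary timer system by the same requests and random choices. Consider an interval $[-t,0]$. For large $t$, it contains with high probability a gap of length $\max_bT_b+1$ without test requests. Apply the estimate above at time $-t$ and at each test request in the interval.

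With probability tending to $1$ as $C\to\infty$, neither system holds a test copy at the end of such a gap. The two systems then agree at every later test request and at time $0$. Indeed, almost surely none of these instants falls exactly $T_b$ after a test request. Letting $C\to\infty$ and then $t\to\infty$ proves the claim. ∎

## Appendix D: Existence of tuned sequences

Set $T_b=L/\beta$ and $q^{(b)}=q^{\gamma_b}$, with $\gamma\in[\gamma^-,\gamma^+]^B$. Here $\gamma^->0$ is smaller than all positive marginal gains, and $\gamma^+$ is larger than all marginal gains.

Suppose that the marginal gains of $b$ for a content lie in $[m_b,M_b]$, with $m_b>0$. Then its insertion rate is $\Theta(q^{\gamma_b})$, and its refresh rate lies in $[\beta m_b,\beta M_b]$. As in (4), the odds that $b$ stores the content are $\Omega(q^{\gamma_b-m_b})$ and $O(q^{\gamma_b-M_b})$, uniformly in $\gamma$.

For small $q$, the occupancy of $b$ therefore exceeds $C$ when $\gamma_b=\gamma^-$, and it is below $C$ when $\gamma_b=\gamma^+$. Occupancies are continuous in $\gamma$, because a configuration is determined by the finitely many random choices made since the last long gap in the requests.

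The Poincaré–Miranda theorem says that a continuous map on a box has a zero if each coordinate has opposite signs on the corresponding opposite faces. It gives a solution $\gamma(q)$ of (2). Any sequence $q\to0$ along which $\gamma(q)$ converges is tuned. ∎

## Appendix E: Proof of Theorem V.1

Let $r^*(x,y)$ be the least resistance of a path from $x$ to $y$ in the graph (14). The main step is to prove that

$$\ell(x,y)\ge r^*(x,y).\tag{16}$$

Start from a fresh state in $x$, and cut $[0,2L^2]$ into unit slots $[j,j+1)$. A stream $(z,Z)$ with $Z\not\subseteq z$ has rate at most $q^{\gamma(Z\setminus z)+o(1)}$. For a large enough constant $K$, the probability that these streams have more than $K$ points is below $q^{r^*(x,y)}$.

Outside this event, the configuration changes a bounded number of times. A *history* lists the changes up to the first visit to $y$, together with their slots. There are $L^{O(1)}$ histories, so it suffices to bound the probability of each.

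Fix a history, and let $\Gamma$ be the sum of $\gamma_b$ over its insertions. Let $x^j$ be the configuration at time $j$, set equal to $y$ after the first visit. Put

$$m=\lfloor\min_bT_b\rfloor-2,\qquad S_j=x^j\setminus x^{j+m},\qquad R_j=\kappa_{S_j}(x^j)/\beta.$$

Thus $R_j=r(x^j,x^j\setminus S_j)$ if $S_j\ne\emptyset$, and $R_j=0$ otherwise.

The copies in $S_j$ expire by time $j+m$. So if slot $j$ contains no change, the streams $(x^j,Z)$ with $Z\cap S_j\ne\emptyset$ are empty in that slot. This has probability $e^{-\beta R_j}$. Each insertion requires a point in its own slot. Different slots are independent, and only $O(1)$ of them contain a change. The history therefore has probability at most

$$q^{\Gamma+o(1)}\exp\Big(-\beta\sum_jR_j\Big).\tag{17}$$

For $0\le i<m$, consider the sequence $x,x^i,x^{i+m},x^{i+2m},\dots,y$. No copy expires before time $m$, so $x\subseteq x^i$. Each step from $x^j$ to $x^{j+m}$ can be made in the graph by removing $S_j$ and then inserting the missing copies. Each insertion of the history is used at most once. Hence

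$$r^*(x,y)\le\Gamma+\sum_{j\equiv i\ (\mathrm{mod}\ m)}R_j.$$

Summing over $i$ gives $\sum_jR_j\ge m\,(r^*(x,y)-\Gamma)$. Since $\beta m\sim L$, the bound (17) is at most $q^{r^*(x,y)+o(1)}$. This proves (16).

Next, let $y\notin A$ and $x\in A$. A cheapest path from $y$ to $x$ contains a move $y'\to x'$ that enters $A$. By Lemma IV.3 and (16),

$$U(y')+r(y',x')\le U(y)+r^*(y,x)\le U(y)+\ell(y,x).$$

Together with (9), this gives one inequality in (15). The complement of $A$ gives the other.

Suppose that $U$ and $U'$ both solve (15), and let $A$ be the set where $U-U'$ takes its minimum $v$. If $A$ is proper, replacing $U'$ by $U$ raises the left side of (15) by exactly $v$ and the right side by more than $v$. This is impossible, so $U-U'$ is constant.

The Markov chain tree theorem [19] says that the stationary probability of a state in a finite irreducible chain is proportional to the sum, over in-trees rooted at that state, of the products of the rates. For the chain with rates $q^{r(x,y)}$, the stationary exponents are therefore $r(x)-\min r$. They solve (15) by flow conservation. This identifies $U$ along every subsequence.

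Finally, $\pi(x)\ge w(x)$. Except with probability $e^{-\Omega(L^2)}$, some integer time in $[0,L^2]$ is fresh. Evaluating $\pi(x)$ at time $L^2$ gives

$$\pi(x)\le(L^2+1)\sum_yw(y)P(y,x)+e^{-\Omega(L^2)}\le q^{U(x)+o(1)},$$

because $U(y)+r^*(y,x)\ge U(x)$. ∎

## Appendix F: Proof of Theorem V.2(a)

The hypothesis forces $\beta<1$ and makes every content nondegenerate. By (1) and (3), it suffices to show that the stable configurations of each content maximize $\phi$. Discarded BSs belong to no maximizer, so we ignore them.

Let $\omega=(1-\beta)^d$. Let $m_b$ and $M_b$ be the smallest and largest values of $\Delta_bG$, so that $M_b-\omega m_b<m_b$. Define

$$\gamma'_b=\max\{\gamma_b,\ M_b-\omega m_b\},\qquad\phi'(x)=G(x)-\gamma'(x),\qquad N=\{b:\gamma'_b>\gamma_b\}.$$

For $b\in N$ we have $\gamma_b<\gamma'_b<m_b$. Adding such a BS strictly increases both $\phi$ and $\phi'$. So the two functions have the same maximizers, and all of these contain $N$.

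Give each edge $\{z,z+b\}$ of the hypercube, with $b\notin z$, the *height*

$$\gamma'_b-\phi'(z)=\Delta_bG(z)-\phi'(z+b).$$

Put $V=U+\phi'$. For a move $x\to y$ along an edge, $U(x)+r(x,y)$ is at most $V(x)$ plus the height of the edge. Equality holds unless the move inserts a BS of $N$.

*Claim. For every removal $x\to x\setminus S$, there is a descending hypercube path from $x$ to $x\setminus S$ whose edges all have height at most $r(x,x\setminus S)-\phi'(x)$.*

Order $S$ as $b_1,\dots,b_s$ by nonincreasing $\gamma'$, and remove its elements in this order. Apply the identity $1-\prod_i(1-t_i)=\sum_it_i\prod_{j<i}(1-t_j)$ to (14). It gives

$$r(x,x\setminus S)\ge\Delta_{b_1}G(x)+\omega\sum_{j=2}^sm_{b_j}.$$

The height of the $i$-th edge, plus $\phi'(x)$, equals

$$G(x)-G(x\setminus\{b_1,\dots,b_i\})-\sum_{j<i}\gamma'_{b_j}\ \le\ \Delta_{b_1}G(x)+\sum_{j=2}^i\big(M_{b_j}-\gamma'_{b_{j-1}}\big).$$

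Since $\gamma'_{b_{j-1}}\ge\gamma'_{b_j}\ge M_{b_j}-\omega m_{b_j}$, the claim follows.

Let $v=\min V$. Among the minimizers $x$ of $V$, choose one for which $Q=x\cap N$ is maximal under inclusion. Define

$$A=\{x:V(x\cup Q)=v\}.$$

This set is nonempty. By maximality, every $x\in A$ satisfies $x\cap N\subseteq Q$.

Suppose that $A$ is proper. Let $\xi$ be the least height of a hypercube edge with exactly one endpoint in $A$. The direction of such an edge is not in $Q$. Adding a missing element of $Q$ to both endpoints gives another such edge, of strictly smaller height. So both endpoints of any boundary edge of height $\xi$ contain $Q$.

The endpoint of such an edge that lies in $A$ has $V=v$. Hence the left side of (15) is at most $v+\xi$.

Now take any move $y\to x$ entering $A$. It does not insert a BS of $Q$, since that does not affect membership in $A$. It does not insert a BS of $N\setminus Q$, since $x\cap N\subseteq Q$. So it is either an insertion outside $N$ or a removal. In the second case, the path of the claim contains a boundary edge. In both cases,

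$$U(y)+r(y,x)\ge V(y)+\xi\ge v+\xi.$$

Equality in the first step requires a boundary edge of height $\xi$ with an endpoint contained in $y$, and so $y\supseteq Q$. Equality in the second step requires $V(y)=v$. Together these would give $y\in A$. So the right side of (15) exceeds $v+\xi$, a contradiction.

Therefore $A$ contains every configuration. It follows that $Q=N$, and that $V(x)=v$ for all $x\supseteq N$. Thus $U\ge v-\phi'$ everywhere, with equality at the maximizers of $\phi'$. The minimizers of $U$ are then exactly the maximizers of $\phi'$, which are those of $\phi$. ∎
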